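# Tight Computational Lower Bounds for Robust Gaussian Estimation with Unlimited Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean of an $\varepsilon$-contaminated spherical Gaussian can be estimated to error $O(\varepsilon)$, but the best polynomial-time algorithms reach only $O(\varepsilon\sqrt{\log(1/\varepsilon)})$, however many samples they draw. Evidence that this factor is necessary has come from restricted models of computation, and proving it by a reduction has remained open. In this paper, we give such a reduction. We assume the hardness of learning parity with noise, and of noisy polynomial interpolation from a constant number of long lists. Under these assumptions, no algorithm running in time $g(\varepsilon)\,\mathrm{poly}(d)$ achieves error $o(\varepsilon\sqrt{\log(1/\varepsilon)})$, for any function $g$. The same bound holds for linear regression and phase retrieval, and we obtain the tight bound $\varepsilon\log(1/\varepsilon)$ for covariance estimation. For binary product distributions, the standard noisy XOR assumption alone gives the bound $\varepsilon\sqrt{\log(1/\varepsilon)}$.

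## 1 Introduction

Estimating a Gaussian from contaminated data is the founding problem of robust statistics (Huber, 1964; Tukey, 1975). Its statistical side is well understood. If the data distribution is within total variation distance $\varepsilon$ of a Gaussian in $\mathbb R^d$, depth-based estimators recover the mean and the covariance to error $O(\varepsilon)$, and this is optimal (Chen et al., 2018). Diakonikolas et al. (2016) gave the first polynomial-time estimators with dimension-free error. Their filter achieves $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ for the mean and $O(\varepsilon\log(1/\varepsilon))$ for the covariance. In this contamination model, neither rate has since been improved in polynomial time.

There are two ways to argue that the logarithmic factors are inherent. The first is to rule out a class of algorithms, as Diakonikolas et al. (2017) did for statistical query (SQ) algorithms. The second is a reduction from a problem believed to be hard, which covers all algorithms at once. Reductions are known for resilient distributions (Hopkins and Li, 2019), and for sparse Gaussian means when samples are scarce (Brennan and Bresler, 2020). To our knowledge, no published reduction excludes even error $O(\varepsilon)$ for Gaussian data when the learner may draw an arbitrary polynomial number of samples (see Table 1 and Appendix A).

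### 1.1 Our contributions

We prove that both rates of the filter are optimal, under two assumptions. The first is the standard polynomial hardness of learning parity with noise (LPN). The second concerns the noisy polynomial interpolation (NPI) problem of Naor and Pinkas (1999), in which the values of a polynomial are hidden in random lists. We assume that the exponent of its running time grows with the degree. This assumption is less established than LPN, and we discuss it in Remark 2.1.

Our reduction is quantitative. Improving the error of the filter for the mean by a factor of order $r$ is as hard as NPI for polynomials of degree less than $r$ (Theorem 3.2). Analogous statements hold for covariance estimation and for regression with any non-constant polynomial link (Theorem 3.3). The contamination level is a constant throughout, and the sample size is limited only by the running time.

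**Table 1.** Lower bounds for robust estimation.

| Work | Clean data | Estimators excluded | Hypothesis |
|---|---|---|---|
| Diakonikolas et al. (2017) | Gaussian | efficient SQ algorithms that beat the filter | none |
| Hopkins and Li (2019) | resilient | polynomial time, error $o(\sqrt\varepsilon)$ | a variant of small-set expansion |
| Brennan and Bresler (2020) | Gaussian, sparse mean | polynomial time, sample size subquadratic in the sparsity | a variant of planted clique |
| **Corollary 3.4** | **Gaussian** | **polynomial time, beating the filter with any sample size** | LPN and NPI |
| **Theorem B.1** | binary product | polynomial time, error $o(\varepsilon\sqrt{\log(1/\varepsilon)})$ | noisy XOR |

The hard instance shifts the mean on $k=\Theta(\log(1/\varepsilon))$ hidden coordinates, one in each of $k$ long blocks. The adversary then makes any $r$ coordinates exactly standard Gaussian. Three difficulties have to be overcome.

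- **The adversary must be cheap.** A shift of size $\theta$ in $k$ coordinates has norm $\theta\sqrt k$. We hide it at total variation cost $O(\theta r)$, independently of $k$, by differentiating along a periodic curve of product measures (Lemma 2.4).
- **The reduction does not know the hidden coordinates.** We express the contaminated law as a mixture of noisy parity constraints on subsets of more than $r$ hidden coordinates. Lagrange interpolation supplies a linear relation on every such subset, with coefficients that the reduction knows.
- **One instance must yield arbitrarily many samples.** Samples built from the same lists are dependent. We use LPN to show that no efficient estimator can notice this (Theorem 3.1).

### 1.2 Notation and organisation of the paper

We write $[k]=\{1,\dots,k\}$, $\gamma$ for the standard Gaussian measure on $\mathbb R$, and $\varphi$ for its density. For vectors, $\|\cdot\|$ is the Euclidean norm and $\mathrm{dist}(v,w)=\min\{\|v-w\|,\|v+w\|\}$. For functions, $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken under the product measure in use.

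Coordinates of $\mathbb R^{kN}$ are indexed by $(t,i)\in[k]\times[N]$, and those with the same $t$ form a block. For $I=(i_1,\dots,i_k)\in[N]^k$, we set $x_I=(x_{1,i_1},\dots,x_{k,i_k})$ and let $\mathbf 1_I$ be the indicator vector of these coordinates.

Section 2 defines the problems and presents the construction. Section 3 contains the reduction and the main theorems, and Section 4 concludes. The Supplementary Material holds the related work, the result for product distributions and all proofs.

## 2 Setting and main ideas

### 2.1 Robust estimation

Fix a rational $\varepsilon\in(0,1/2)$. An estimator draws independent samples from a distribution $Q$ with $\mathrm{TV}(Q,P)\le\varepsilon$, where $P$ belongs to one of three models.

- **Mean.** $P=\mathcal N(\mu,I_d)$, with loss $\|\widehat\mu-\mu\|$.
- **Covariance.** $P=\mathcal N(0,\Sigma)$ with $I_d/2\preceq\Sigma\preceq2I_d$, with loss $\|\widehat\Sigma-\Sigma\|_{\rm op}$.
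- **Regression.** $P$ is the law of $(x,y)$, where $x\sim\mathcal N(0,I_d)$, $y\mid x\sim\mathcal N(f(w^\top x),1)$ and $1\le\|w\|\le2$. The link $f$ is a known non-constant polynomial, and the loss is $\mathrm{dist}(\widehat w,w)$. Linear regression and phase retrieval correspond to $f(s)=s$ and $f(s)=s^2$.

An estimator has *error $\eta$ at level $\varepsilon$* if, for all large $d$ and all such $P,Q$, its loss is at most $\eta$ with probability at least $2/3$. Constants in running times may depend on $\varepsilon$.

An adversary that replaces $2\varepsilon n$ out of $n$ clean points can imitate $Q$ except with probability $e^{-\varepsilon n/3}$. Our lower bounds therefore extend to that stronger adversary. Estimators read real numbers to $\mathrm{polylog}(d)$ bits. All densities that we sample from are explicit, so rounding contributes negligible error and we suppress it.

### 2.2 Hardness assumptions

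Two distributions indexed by $m$ are *indistinguishable* if every $\mathrm{poly}(m)$-time test has advantage $m^{-\omega(1)}$.

**Assumption 1** (LPN; Blum et al., 1993). *There is a rational $\rho\in(0,1)$ with the following property. Let $\beta,a_1,a_2,\dots$ be uniform in $\mathbb F_2^m$ and let $\xi_1,\xi_2,\dots$ be signs of mean $\rho$, all independent. Then any polynomial number of pairs $(a_i,(-1)^{\langle\beta,a_i\rangle}\xi_i)$ is indistinguishable from the same number of uniform pairs.*

For fixed integers $r,k\ge1$ and $b\ge2$, the problem $\mathrm{NPI}(r,k,b)$ is defined as follows. Let $\mathbb F=\mathbb F_{2^m}$ and $N=m^b$. Draw, uniformly and independently, distinct points $\alpha_1,\dots,\alpha_k\in\mathbb F$, a polynomial $p$ over $\mathbb F$ of degree less than $r$, and positions $I\in[N]^k$. Form $k$ lists by
$$L_t(i_t)=p(\alpha_t),\qquad L_t(i)\ \text{ independent and uniform in }\mathbb F\text{ for }i\ne i_t .$$
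An algorithm *solves* the problem if, given the points and the lists, it returns $p$ with probability at least $1/2$ for all large $m$.

**Assumption 2** (NPI). *For every $C$ there is an $r$ such that, for every $k$, there is a $b$ for which $\mathrm{NPI}(r,k,b)$ cannot be solved in time $O(N^C)$.*

The *strong form* of Assumption 2 says that, for some $\delta>0$, this holds with $C=\delta r$ for all large $r$.

**Remark 2.1** (On Assumption 2). For $k=r+1$, NPI is the planted $k$-XOR problem of Agrawal et al. (2024), in its version with $k$ lists. Assumption 2 asks that a constant number of further lists does not collapse the exponent. Any $r$ entries of the lists are exactly independent and uniform, whatever the value of $k$. In our range of parameters, the attacks known to us, such as meet-in-the-middle, take time $N^{\Omega(r)}$.

NPI is easy in other ranges. Algebraic list recovery succeeds when $k\gtrsim rN$. The linearisation attacks of Bleichenbacher and Nguyen (2000) apply when $m$ is comparable to $N$. Linearisation can be strengthened by adding products of conjugates of the entries, in the spirit of Coppersmith and Sudan (2003), which produces $m^{O(k)}$ equations in $kN$ unknowns. For this reason $b$ is chosen after $k$.

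### 2.3 Hiding a shift from small sets of coordinates

Let $z=x_1+\dots+x_k$. To first order, shifting each coordinate of $\gamma^{k}$ by $\theta$ multiplies the density by $1+\theta z$. We want to replace $z$ with a function that vanishes when we average over all but $r$ coordinates.

**Definition 2.2.** A *factor* on a probability space is a mean-zero function with values in $[-1,1]$. An *expansion* is a finite sum
$$H(x)=\sum_\nu c_\nu\prod_{t\in S_\nu}g_{\nu,t}(x_t),\tag{1}$$
where the $g_{\nu,t}$ are factors. Its *order* is $\min_\nu|S_\nu|$, and its *weight* is $\sum_\nu|c_\nu|$. The empty sum has infinite order.

We build expansions from a classical identity.

**Proposition 2.3** (Riesz, 1914). *For $j\in[2r]$, let $u_j=(2j-1)\pi/(2r)$ and $\kappa_j=(-1)^{j-1}/(4r\sin^2(u_j/2))$. Then $\sum_j|\kappa_j|=r$, and every trigonometric polynomial $T$ of degree at most $r$ satisfies $T'(0)=\sum_j\kappa_jT(u_j)$.*

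**Lemma 2.4.** *Let $a$ be a function on a probability space with $\mathbb Ea=0$, $\mathbb Ea^2\le1$ and $|a|\le B$, where $B\ge1$. For all $r,\ell\ge1$, there is an expansion $H$ in $\ell$ variables, of order greater than $r$ and weight at most $r(3B^2)^\ell$, such that*
$$\Big\|\sum_{t=1}^\ell a(x_t)-H\Big\|_1\le r .$$

Gaussian coordinates are unbounded, and a single truncation would make the weight superexponential in $k$. We avoid this by treating large values in small groups of coordinates.

**Lemma 2.5.** *There is a universal constant $C_0$ such that the following hold for all $1\le r\le k$.*

1. *Under $\gamma^k$, there is an expansion $H$ of order greater than $r$ and weight at most $e^{C_0k}$ with $\|z-H\|_1\le C_0r$.*
2. *Under $\gamma^{2k}$, let $z$ and $z'$ be the sums of the first and last $k$ coordinates. There is an expansion $G$ of order greater than $r$ and weight at most $e^{C_0k}$ with $\|zz'-G\|_1\le C_0r^2$.*

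*All the factors are explicit piecewise quadratic functions.*

The density $1+\theta H$ is thus within $O(\theta r)$ of a Gaussian whose mean has norm $\theta\sqrt k$. We will be able to sample from it when $\theta\le e^{-Ak}$, for a large constant $A$. This permits $k=\Theta(\log(1/\varepsilon))$, which accounts for the factor $\sqrt{\log(1/\varepsilon)}$.

### 2.4 Planting a parity at unknown positions

For $S\subseteq[k]$ with $|S|>r$ and $t\in S$, let $\lambda^S_t=\prod_{t'\in S\setminus\{t\}}(\alpha_t-\alpha_{t'})^{-1}$. The polynomial $p$ has no term of degree $|S|-1$, so Lagrange interpolation gives
$$\sum_{t\in S}\lambda^S_t\,p(\alpha_t)=0.\tag{2}$$
Fix a non-trivial additive character $\chi:\mathbb F\to\{\pm1\}$, and for $\beta\in\mathbb F$ consider the table of signs $\chi(\beta\lambda_t^SL_t(i))$. It can be computed from the lists alone. By (2), its entries at the hidden positions multiply to one. After noise is added, its remaining entries are LPN samples with secret $\beta$.

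## 3 Main results

Let $H$ be an expansion on $(\mathbb R^k,\gamma^k)$ of order greater than $r$ and weight at most $\rho^k$. To accommodate regression, we also allow a label $\omega$ with law $\Pi$, and a function $s(\omega)\in[-1,1]$. For the other two models there is no label and $s=1$. Define $Q_I$ by
$$\frac{dQ_I}{d(\Pi\otimes\gamma^{kN})}(\omega,x)=1+s(\omega)H(x_I).\tag{3}$$
This is a probability density, since $|H|\le1$ and $\mathbb EH=0$. Procedure 1 imitates a draw from $Q_I$ without access to $I$. We take $\Pi$ to be efficiently samplable, and $s$ and the factors to be efficiently computable.

---

**Procedure 1:** Sampling from an NPI instance

**Inputs:** points $\alpha_t$, lists $L_t$, an expansion (1), $\Pi$ and $s$

**Output:** a point $(\omega,x)$

1. Draw $\omega\sim\Pi$. Select the term $\nu$ with probability $|s(\omega)c_\nu|\rho^{-|S_\nu|}$. With the remaining probability, return $(\omega,x)$ with $x\sim\gamma^{kN}$.
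2. Put $S=S_\nu$ and $\sigma=\mathrm{sign}(s(\omega)c_\nu)$. Draw a uniform $\beta\in\mathbb F$, and uniform signs $(\zeta_t)_{t\in S}$ subject to $\prod_t\zeta_t=\sigma$. With independent signs $\xi_{t,i}$ of mean $\rho$, set
$$\tau_{t,i}=\zeta_t\,\chi(\beta\lambda^S_tL_t(i))\,\xi_{t,i},\qquad t\in S,\ i\in[N].$$
3. Independently, draw $x_{t,i}$ from $(1+\tau_{t,i}g_{\nu,t})\,d\gamma$ if $t\in S$, and from $\gamma$ otherwise. Return $(\omega,x)$.

---

**Theorem 3.1** (Sampling). *Suppose Assumption 1 holds. Fix $r,k,b,H,\Pi,s$, and let $n=\mathrm{poly}(m)$. Then $n$ outputs of Procedure 1, run on a single instance of $\mathrm{NPI}(r,k,b)$, are indistinguishable from $n$ independent draws from $Q_I$. This holds even for tests that are given the instance, $p$ and $I$.*

We pass these samples to the estimator and read the polynomial off its answer.

---

**Algorithm 2:** Solving NPI with a robust mean estimator

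**Inputs:** an NPI instance, an estimator, an expansion

**Output:** a polynomial of degree less than $r$

1. Run the estimator in dimension $d=kN$, answering each request for a sample with Procedure 1. Let $\widehat\mu$ be its output.
2. For each $t$, let $\widehat i_t$ maximise $|\widehat\mu_{t,i}|$ over $i$.
3. Return the Berlekamp–Welch decoding of the pairs $(\alpha_t,L_t(\widehat i_t))_{t\in[k]}$.

---

**Theorem 3.2** (Mean). *Suppose Assumption 1 holds. There is $c=c(\rho)>0$ such that the following holds for every $\varepsilon$ and every integer $1\le r\le c\log(1/\varepsilon)$. Suppose a mean estimator runs in time $O(d^C)$, with $C\ge1$, and has error*
$$\frac{c\,\varepsilon\sqrt{\log(1/\varepsilon)}}{r}$$
*at level $\varepsilon$. Then, for some $k=\Theta(\log(1/\varepsilon))$ and every $b\ge2$, the problem $\mathrm{NPI}(r,k,b)$ can be solved in time $O(N^{C+3})$.*

**Theorem 3.3** (Covariance and regression). *The conclusion of Theorem 3.2 also follows from a covariance estimator with error $c\,\varepsilon\log(1/\varepsilon)/r^2$, or from a regression estimator with error $c\,\varepsilon\sqrt{\log(1/\varepsilon)}/r$. In the latter case $c$ also depends on $f$.*

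**Corollary 3.4.** *Suppose Assumptions 1 and 2 hold. For every $C\ge1$ and every link $f$, there are $c',\varepsilon_0>0$ such that, at any fixed level $\varepsilon<\varepsilon_0$, no estimator running in time $O(d^C)$ has*

- *error $c'\varepsilon\sqrt{\log(1/\varepsilon)}$ for the mean or for regression, or*
- *error $c'\varepsilon\log(1/\varepsilon)$ for the covariance.*

*Under the strong form of Assumption 2, error $O(\varepsilon)$ in any of the three models requires time $d^{\Omega(\sqrt{\log(1/\varepsilon)})}$, for every sufficiently small fixed $\varepsilon$.*

**Remark 3.5** (Tightness). The bounds for the mean and the covariance match the algorithms of Diakonikolas et al. (2016). Their covariance guarantee is in Frobenius norm, and our lower bound already holds in operator norm. The exponent in the last statement is also optimal for the mean: for fixed $\varepsilon$, Diakonikolas et al. (2017) achieve error $O(\varepsilon)$ in time $d^{O(\sqrt{\log(1/\varepsilon)})}$.

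**Remark 3.6** (Sparsity). The hard means have only $O(\log(1/\varepsilon))$ non-zero coordinates. A promise of sparsity at this level therefore does not help a polynomial-time estimator to beat the filter.

## 4 Conclusion

We have shown by reduction that the logarithmic factors in efficient robust Gaussian estimation cannot be removed by drawing more data. The argument writes the contaminated distribution as a mixture of long parities, and generates each parity from a linear relation among hidden list entries. Our Gaussian results are conditional on NPI as well as LPN. We do not know how to derive Assumption 2 from LPN or from lattice problems, and doing so would place these results on a single standard hypothesis. For product distributions, Appendix B already achieves this.

## References

- Adil, Błasiok, Chen, Sridharan (2026). On efficient robust regression with subquadratic samples. arXiv:2605.18042.
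- Agrawal, Saha, Schwartzbach, Vanukuri, Vasudevan (2024). $k$-SUM in the sparse regime. CRYPTO.
- Alekhnovich (2003). More on average case vs approximation complexity. FOCS.
- Alon, Goldreich, Mansour (2003). Almost $k$-wise independence versus $k$-wise independence. Inf. Process. Lett.
- Bleichenbacher, Nguyen (2000). Noisy polynomial interpolation and noisy Chinese remaindering. EUROCRYPT.
- Blum, Furst, Kearns, Lipton (1993). Cryptographic primitives based on hard learning problems. CRYPTO.
- Brennan, Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. COLT.
- Bresler, Harbuzova (2026). Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.
- Bruna, Regev, Song, Tang (2021). Continuous LWE. STOC.
- Chen, Gao, Ren (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. Ann. Statist.
- Christ, Gunn (2024). Pseudorandom error-correcting codes. CRYPTO.
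- Coppersmith, Sudan (2003). Reconstructing curves in three (and higher) dimensional space from noisy data. STOC.
- Diakonikolas, Kamath, Kane, Li, Moitra, Stewart (2016). Robust estimators in high dimensions without the computational intractability. FOCS.
- Diakonikolas, Kane, Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS.
- Diakonikolas, Kane, Sun (2022). Optimal SQ lower bounds for robustly learning discrete product distributions and Ising models. COLT.
- Diakonikolas, Karmalkar, Pang, Potechin (2024). Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426.
- Feige (2002). Relations between average case complexity and approximation complexity. STOC.
- Goldwasser, Kalai, Peikert, Vaikuntanathan (2010). Robustness of the learning with errors assumption. ICS.
- Gupte, Vafa, Vaikuntanathan (2022). Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. FOCS.
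- Hopkins, Li (2019). How hard is robust mean estimation? COLT.
- Huber (1964). Robust estimation of a location parameter. Ann. Math. Statist.
- Naor, Pinkas (1999). Oblivious transfer and polynomial evaluation. STOC.
- Riesz (1914). Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. Jahresber. DMV.
- Tukey (1975). Mathematics and the picturing of data. Proc. ICM.

# Supplementary Material

## A Related work

**Lower bounds in restricted models** usually hide a univariate distribution, which matches several Gaussian moments, along an unknown direction. The method was introduced by Diakonikolas et al. (2017). It has been extended to product distributions (Diakonikolas et al., 2022), to sum-of-squares relaxations (Diakonikolas et al., 2024) and to regression with few samples (Adil et al., 2026). The idea of spending the contamination budget on erasing low-order information comes from these works. Our reduction needs two further properties: exact independence of small sets of coordinates, and an expansion of controlled weight.

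**Reductions** between Gaussian planted problems have been developed from planted clique and noisy XOR (Brennan and Bresler, 2020; Bresler and Harbuzova, 2026). They locate thresholds in sample size or signal strength. Continuous LWE gives hardness with any polynomial sample size (Bruna et al., 2021; Gupte et al., 2022), but its hard distributions are mixtures of thin parallel slabs that are far from every Gaussian.

**Planted sparse dependencies** have been combined with LPN by Agrawal et al. (2024) and by Christ and Gunn (2024). The hybrid argument in Theorem 3.1 follows their pattern. It is also related to the replacement of a random matrix by a noisy low-rank one in Goldwasser et al. (2010) and Gupte et al. (2022). Realising small Fourier coefficients by a mixture of parity constraints appears in Alon et al. (2003). In our application, parities are needed on all large subsets of one hidden set, and this is what NPI provides.

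## B Main result for product distributions

A *noisy XOR equation* of arity $q$ and bias $\rho$, with secret $v\in\{\pm1\}^N$, consists of a uniform tuple $(i_1,\dots,i_q)\in[N]^q$ and the sign $v_{i_1}\cdots v_{i_q}\xi$. Here $\xi$ is an independent sign of mean $\rho$. The following is a weak form of the usual conjecture, which places the threshold at $N^{q/2}$ equations (Feige, 2002; Alekhnovich, 2003; Bresler and Harbuzova, 2026).

**Assumption 3** (Noisy XOR). *There is a rational $\rho\in(0,1)$ such that, for every $C$, there is an even $q$ with the following property. No polynomial-time test has advantage $1/4$, for all large $N$, in distinguishing $N^C$ equations with a uniform secret from $N^C$ equations with uniform signs.*

**Theorem B.1.** *Suppose Assumption 3 holds. For every $C$ there are $c',\varepsilon_0>0$ such that the following task is impossible in time $O(d^C)$, at any fixed level $\varepsilon<\varepsilon_0$. Given samples from a distribution within total variation $\varepsilon$ of a product distribution $P$ on $\{0,1\}^d$, output with probability $2/3$ a product distribution within total variation $c'\varepsilon\sqrt{\log(1/\varepsilon)}$ of $P$.*

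The proof is in Appendix E.

## C Missing proofs from Section 2

### C.1 Proof of Lemma 2.4

For $u\in\mathbb R$, define
$$\psi_u=a\sin u+\tfrac12(a^2-\mathbb Ea^2)(1-\cos u).$$
Then $\mathbb E\psi_u=0$ and $|\psi_u|\le2B^2$. Moreover,
$$1+\psi_u=\big(\cos\tfrac u2+a\sin\tfrac u2\big)^2+(1-\mathbb Ea^2)\sin^2\tfrac u2\ \ge0,$$
so $1+\psi_u$ is a probability density. With the nodes and coefficients of Proposition 2.3, let
$$R(x)=\sum_j\kappa_j\prod_{t=1}^\ell(1+\psi_{u_j}(x_t))=\sum_{S\subseteq[\ell]}\sum_j\kappa_j\prod_{t\in S}\psi_{u_j}(x_t).$$
The first expression shows that $\|R\|_1\le\sum_j|\kappa_j|=r$.

If $|S|\le r$, then $u\mapsto\prod_{t\in S}\psi_u(x_t)$ is a trigonometric polynomial of degree at most $r$. The inner sum therefore equals its derivative at zero. Since $\psi_0=0$ and $\partial_u\psi_u|_{u=0}=a$, this derivative is $a(x_t)$ when $S=\{t\}$, and zero otherwise. Hence $R=\sum_ta(x_t)-H$, where
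$$H(x)=-\sum_{|S|>r}\sum_j\kappa_j\prod_{t\in S}\psi_{u_j}(x_t).$$
With the factors $\psi_{u_j}/(2B^2)$, this is an expansion of order greater than $r$ and weight at most $r(1+2B^2)^\ell\le r(3B^2)^\ell$. ∎

### C.2 Proof of Lemma 2.5

Here $C_1,C_2$ denote universal constants.

**Truncation.** Let $K=\lfloor\sqrt k\rfloor\ge\sqrt k/2$ and $\bar z=\sum_tx_t\mathbf 1\{|x_t|<K\}$. A standard Gaussian $X$ satisfies $\mathbb P(|X|\ge u)\le e^{-u^2/2}$. Independence and the Cauchy–Schwarz inequality give
$$\|z-\bar z\|_2^2=k\,\mathbb E[X^2;|X|\ge K]\le\sqrt3\,ke^{-k/16}\le C_1^2/k.\tag{4}$$

**The linear function.** For $h\in[K]$, let
$$a_h(x)=x\mathbf 1\{h-1\le|x|<h\},\qquad \sigma_h=he^{-(h-1)^2/4}.$$
Then $\bar z=\sum_h\sum_ta_h(x_t)$. The function $a_h/\sigma_h$ is odd, has second moment at most one, and is bounded by $B_h=e^{(h-1)^2/4}$.

Since $h^2\le k$, we can partition $[k]$ into at most $h^2$ groups of size at most $2k/h^2$. Apply Lemma 2.4 to $a_h/\sigma_h$ on each group, and multiply the result by $\sigma_h$. Let $H$ be the sum of these expansions over all groups and all $h$.

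Put $C_2=\sum_{h\ge1}h^2\sigma_h<\infty$. The triangle inequality gives
$$\|\bar z-H\|_1\le C_2r.\tag{5}$$
As $(3B_h^2)^{2k/h^2}\le(9e)^k$, the weight of $H$ is at most $C_2r(9e)^k$. Together with (4) and $r\le k$, this proves the first claim.

**The bilinear function.** Let $\bar z'$ and $H'$ be the copies of $\bar z$ and $H$ on the last $k$ coordinates, and set
$$G=H\bar z'+\bar zH'-HH'.$$
The function $\bar z$ is an expansion of weight $kK$. For expansions on disjoint sets of variables, weights multiply and orders add. Thus $G$ has order greater than $r$ and weight $e^{O(k)}$.

By (5) and independence, $\bar z\bar z'-G=(\bar z-H)(\bar z'-H')$ has $L^1$ norm at most $C_2^2r^2$. Finally, (4) gives
$$\|zz'-\bar z\bar z'\|_1\le\|z-\bar z\|_2\|z'\|_2+\|\bar z\|_2\|z'-\bar z'\|_2\le2C_1 .\qquad∎$$

## D Missing proofs from Section 3

### D.1 Proof of Theorem 3.1

The probabilities in Step 1 sum to at most one, because the weight of $H$ is at most $\rho^k$.

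**A change of variables.** Suppose a term has been selected. For $t\in S$, put
$$\zeta'_t=\zeta_t\,\chi(\beta\lambda_t^Sp(\alpha_t)),\qquad a_{t,i}=\lambda_t^S\big(L_t(i)-p(\alpha_t)\big).$$
By (2), conditionally on $\beta$, $p$, $I$ and the instance, the signs $\zeta'_t$ are uniform subject to $\prod_t\zeta_t'=\sigma$. In these variables,
$$\tau_{t,i_t}=\zeta'_t\,\xi_{t,i_t},\qquad\tau_{t,i}=\zeta'_t\,\chi(\beta a_{t,i})\,\xi_{t,i}\quad(i\ne i_t).\tag{6}$$

**The ideal procedure.** Define an ideal version of Procedure 1 by replacing each $\chi(\beta a_{t,i})\xi_{t,i}$ in (6), for $i\ne i_t$, with an independent uniform sign. The coordinates of $x$ outside $I$ are then independent standard Gaussians, and are independent of $x_I$.

For $T\subseteq S$, the expectation of $\prod_{t\in T}\tau_{t,i_t}$ is $1$ if $T=\emptyset$, is $\sigma\rho^{|S|}$ if $T=S$, and is zero otherwise. Given $\omega$ and $\nu$, the density of $x_I$ is therefore
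$$\mathbb E\prod_{t\in S}\big(1+\tau_{t,i_t}g_{\nu,t}(x_{t,i_t})\big)=1+\sigma\rho^{|S|}\prod_{t\in S}g_{\nu,t}(x_{t,i_t}).$$
Averaging over the selection in Step 1 yields (3). Conditionally on the instance, $p$ and $I$, the ideal outputs are thus independent draws from $Q_I$.

**The hybrid argument.** In hybrid $h\in\{0,\dots,n\}$, the first $h$ outputs are ideal and the others are real. Suppose a test has advantage $\Delta$ between hybrids $0$ and $n$. We turn it into a test for LPN.

Identify $\mathbb F$ with $\mathbb F_2^m$. For uniform $\beta$, the map $a\mapsto\chi(\beta a)$ is a uniform additive character. An LPN challenge with $kN$ pairs can therefore be written as $(a_{t,i},\eta_{t,i})$, where the $\eta_{t,i}$ are either $\chi(\beta a_{t,i})\xi_{t,i}$ or uniform. Given such a challenge, we do the following.

1. Draw $h\in[n]$ uniformly. Draw the points $\alpha_t$, the polynomial $p$ and the positions $I$, and perform Step 1 of Procedure 1 for the $h$-th output. Put $S=\emptyset$ if no term is selected.
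2. Set $L_t(i_t)=p(\alpha_t)$ for all $t$. For $i\ne i_t$, set $L_t(i)=p(\alpha_t)+a_{t,i}/\lambda_t^S$ if $t\in S$, and draw $L_t(i)$ uniformly otherwise.
3. Complete the $h$-th output using (6), with fresh $\zeta'_t$ and $\xi_{t,i_t}$, and with $\eta_{t,i}$ in place of $\chi(\beta a_{t,i})\xi_{t,i}$.
4. Generate the earlier outputs with the ideal procedure and the later ones with Procedure 1. Run the test.

The lists have the correct law, independently of $h$ and of the selected term. An LPN challenge produces hybrid $h-1$, and a uniform challenge produces hybrid $h$. The new test runs in time $\mathrm{poly}(m)$ and has advantage $\Delta/n$. By Assumption 1, $\Delta=m^{-\omega(1)}$. ∎

### D.2 Proof of Theorem 3.2

**Parameters.** Let $A$ be a large integer, depending only on $\rho$ and $C_0$. Set
$$c=\frac1{64A^2},\qquad k=\Big\lfloor\frac{\log(1/\varepsilon)}A\Big\rfloor .$$
The condition $1\le r\le c\log(1/\varepsilon)$ implies $k\ge2r$ and $k\ge\log(1/\varepsilon)/(2A)$. Since $\varepsilon\le e^{-Ak}$, for large $A$ every $\theta\in(0,\varepsilon]$ satisfies
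$$\theta k^2\le1/2,\qquad\theta ke^{C_0k}\le\rho^{2k}.\tag{7}$$
Take $\theta=\varepsilon/(Ar)$ and let $H$ be as in Lemma 2.5. We run Algorithm 2 with the expansion $\theta H$, whose weight is at most $\rho^k$ by (7).

**The contamination is admissible.** Let $\mu=\theta\mathbf 1_I$, and let $z$ be the sum of the entries of $x_I$. The density of $\mathcal N(\mu,I_d)$ relative to $\gamma^d$ is $\exp(\theta z-\theta^2k/2)$. Its $L^2$ distance from $1+\theta z$ is
$$(e^{\theta^2k}-1-\theta^2k)^{1/2}\le\theta^2k .$$
Consequently,
$$\mathrm{TV}\big(Q_I,\mathcal N(\mu,I_d)\big)\le\theta^2k+C_0\theta r\le\varepsilon .$$
On samples from $Q_I$, the estimator thus achieves, with probability at least $2/3$,
$$\|\widehat\mu-\theta\mathbf 1_I\|\le c\varepsilon\sqrt{\log(1/\varepsilon)}/r\le\theta\sqrt k/4 .$$

**Decoding.** We show that Steps 2 and 3 return $p$ whenever
$$\mathrm{dist}(\widehat\mu,\theta\mathbf 1_I)\le\theta\sqrt k/4.\tag{8}$$
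Suppose $\widehat i_t\ne i_t$, and let $u=|\widehat\mu_{t,i_t}|$. Another entry of block $t$ has absolute value at least $u$. The block therefore contributes at least $(\theta-u)^2+u^2\ge\theta^2/2$ to the squared distance, for either choice of sign. Hence at most $k/8$ blocks are wrong. Berlekamp–Welch decoding corrects any number of errors up to $(k-r)/2$, and $(k-r)/2\ge k/4$.

**Conclusion.** With ideal samples, Algorithm 2 returns $p$ with probability at least $2/3$. A test that knows $p$ can check this event in polynomial time. By Theorem 3.1, the success probability with the actual samples is at least $2/3-o(1)$.

The estimator requests $O(N^C)$ samples. Each uses $O(N)$ field multiplications, at a cost of $O(m^2)=O(N)$ apiece. Allowing for rounding, the total time is $O(N^{C+3})$. ∎

### D.3 Proof of Theorem 3.3

We keep the definitions of $c$ and $k$, and enlarge $A$ if necessary. In each model, we show that $Q_I$ is an admissible contamination and that an accurate estimate reveals $p$. The last step of Appendix D.2 then applies unchanged.

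**Covariance.** We use $2k$ lists, $\theta=\varepsilon/(Ar^2)$ and the expansion $\theta G$, whose weight is at most $\rho^{2k}$ by (7). Write $I=(J,J')$ with $J,J'\in[N]^k$, and let
$$\Sigma=\begin{pmatrix}I_{kN}&\theta\mathbf 1_J\mathbf 1_{J'}^\top\\ \theta\mathbf 1_{J'}\mathbf 1_J^\top&I_{kN}\end{pmatrix}.$$
Its eigenvalues are $1$ and $1\pm\theta k$, which lie in $[1/2,2]$. By Mehler's formula, the density of $\mathcal N(0,\Sigma)$ relative to $\gamma^{2kN}$ is
$$\sum_{j\ge0}(\theta k)^j\,h_j(z/\sqrt k)\,h_j(z'/\sqrt k),$$
where the $h_j$ are the orthonormal Hermite polynomials. This is within $2\theta^2k^2$ of $1+\theta zz'$ in $L^2$. Therefore
$$\mathrm{TV}\big(Q_I,\mathcal N(0,\Sigma)\big)\le2\theta^2k^2+C_0\theta r^2\le\varepsilon .$$

The estimator has error at most $c\varepsilon\log(1/\varepsilon)/r^2\le\theta k/32$. When it succeeds, the upper right block of $\widehat\Sigma$ equals $\theta\mathbf 1_J\mathbf 1_{J'}^\top+E$ with $\|E\|_{\rm op}\le\theta k/32$.

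The top singular value of this block is at least $31\theta k/32$. The corresponding unit left singular vector $\widehat v$ thus has a component of norm at most $1/31$ orthogonal to $\mathbf 1_J$. It follows that $\mathrm{dist}(\widehat v,\mathbf 1_J/\sqrt k)\le\sqrt2/31$. The vector $\theta\sqrt k\,\widehat v$ satisfies (8) for the first $k$ lists, so we recover $p$. The singular vector can be computed to sufficient accuracy within the time bound.

**Regression.** Let $\theta=\varepsilon/(Ar)$, and let $C_f$ denote constants depending only on $f$. We use covariates $(x_0,x)\in\mathbb R^{1+kN}$ and the parameter $w=(1,\theta\mathbf 1_I)$, whose norm lies in $[1,2]$. Call the resulting law $P_w$. The label is $\omega=(x_0,y)$, and $\Pi$ is its law when $\theta=0$.

The conditional density of $y$ is $F(\theta)$, where $F(u)=\varphi(y-f(x_0+uz))$. We have $F'(0)=F(0)s_0(\omega)z$, with $s_0(\omega)=(y-f(x_0))f'(x_0)$. Both $|\varphi'|$ and $|\varphi''|$ integrate to less than one, so
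$$\int|F''(u)|\,dy\le z^2\big(f'(x_0+uz)^2+|f''(x_0+uz)|\big).$$
For $0\le u\le\theta$, the variable $x_0+uz$ is a centred Gaussian of variance at most $2$. The right-hand side thus has expectation at most $C_fk$. By Taylor's theorem, the density of $P_w$ relative to $\Pi\otimes\gamma^{kN}$ is within $C_f\theta^2k$ of $1+\theta s_0z$ in $L^1$.

We run Procedure 1 with $s=k^{-1}s_0\mathbf 1\{|s_0|\le k\}$ and the expansion $\theta kH$, which (7) permits. Since $\mathbb E|s_0-ks|\le\mathbb Es_0^2/k$,
$$\|s_0z-ksH\|_1\le\frac{\mathbb Es_0^2}{k}\|z\|_1+\mathbb E|s_0|\,\|z-H\|_1\le C_fr .$$
Hence $\mathrm{TV}(Q_I,P_w)\le C_f(\theta^2k+\theta r)\le\varepsilon$ for large $A$. When the estimator succeeds, the last $kN$ coordinates of $\widehat w$ satisfy (8). ∎

### D.4 Proof of Corollary 3.4

Take $r$ from Assumption 2, applied with exponent $C+3$. Let $c$ be the smallest of the constants in Theorems 3.2 and 3.3, and put $c'=c/r^2$ and $\varepsilon_0=e^{-r/c}$. Any of the listed estimators would solve $\mathrm{NPI}(r,k,b)$ in time $O(N^{C+3})$ for some $k$ and every $b$. This contradicts the choice of $r$.

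For the last statement, suppose the error is at most $M\varepsilon$ for a constant $M\ge1$. Let $r=\lfloor c\sqrt{\log(1/\varepsilon)}/M\rfloor$. For small $\varepsilon$, this $r$ is large and meets the hypotheses of both theorems. The strong form of Assumption 2 then forces $C+3>\delta r$. ∎

## E Proof of Theorem B.1

Take $q$ from Assumption 3, applied with exponent $C+2$. Let
$$r=q^2,\qquad\theta=\frac{\varepsilon}{3r},\qquad k=\Big\lfloor\frac{\log(1/\varepsilon)}{A}\Big\rfloor .$$
For $A=A(\rho)$ large and $\varepsilon$ small, we have $k\ge1$, $\theta k\le1/100$ and $\theta r3^{4k}\le\rho^{4k}$.

**The clean distribution.** Index $d=2N$ coordinates by literals $(i,e)\in[N]\times\{\pm1\}$. Draw $M\sim\mathrm{Poisson}(k)$ independent literals $(i_t,e_t)$, each with law $(1+\theta ev_i)/(2N)$. Report the indicator vector of the literals that occur. The counts of different literals are independent Poisson variables, so the resulting law $P_v$ is a product distribution. Let $P_0$ be the law for $\theta=0$.

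Put $\zeta_t=e_tv_{i_t}$ and $Z=\sum_{t\le M}\zeta_t$. Below, norms and expectations refer to $\theta=0$, under which the $\zeta_t$ are independent uniform signs. The likelihood ratio of the sequence of literals is $\prod_t(1+\theta\zeta_t)$, and
$$\Big\|\prod_{t\le M}(1+\theta\zeta_t)-1-\theta Z\Big\|_2=(e^{k\theta^2}-1-k\theta^2)^{1/2}\le k\theta^2.\tag{9}$$

**The contamination.** For $1\le M\le4k$, apply Lemma 2.4 to the identity function on $\{\pm1\}$. Every factor on this space is a multiple of the identity, so we obtain
$$H_M=\sum_{|S|>r}c_S\prod_{t\in S}\zeta_t,\qquad\sum_S|c_S|\le r3^{4k},\qquad \mathbb E\big[|Z-H_M|\,\big|\,M\big]\le r .$$
Set $H_M=0$ for other values of $M$. Let $Q_v$ be the law of the indicator vector when the likelihood ratio is $1+\theta H_M$.

The Cauchy–Schwarz and Chebyshev inequalities give $\mathbb E[|Z|;M>4k]\le\sqrt k\,(9k)^{-1/2}\le1$. With (9), this yields
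$$\mathrm{TV}(Q_v,P_v)\le k\theta^2+\theta r+\theta\le\varepsilon .$$

**Separation.** We have $\mathbb EZ^2=k$ and $\mathbb EZ^4=3k^2+k$, so Hölder's inequality gives $\mathbb E|Z|\ge\sqrt k/2$. By (9), tilting by $\theta$ raises the mean of $\mathrm{sign}(Z)$ by at least $\theta\sqrt k/2-k\theta^2$. Given $v$, the indicator vector determines $Z$ unless a literal repeats, which has probability $O(k^2/N)$. For large $N$, therefore, $\mathrm{TV}(P_v,P_0)\ge\theta\sqrt k/5$.

**Sampling.** Since $q$ is even, $v$ and $-v$ generate the same equations, and we may assume that $v_1=1$. Split the input equations into two halves. In the second half, keep those whose last index is $1$. These are independent equations of arity $q-1$.

Every $\ell>q^2$ is a sum of at most $\ell$ copies of $q$ and $q-1$. Concatenating fresh equations and multiplying their signs gives an equation of arity $\ell$ and bias at least $\rho^\ell$. Extra noise makes the bias exactly $\rho^\ell$.

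To generate a point, draw $M$ and select a set $S$ with probability $\theta|c_S|\rho^{-|S|}$. These probabilities sum to at most one. If a set is selected, take a fresh equation $((i_t)_{t\in S},\eta)$ of arity $|S|$, and draw $(e_t)_{t\in S}$ uniformly subject to $\prod_te_t=\eta\,\mathrm{sign}(c_S)$. Draw all remaining literals uniformly.

Given $M$ and $S$, the likelihood ratio is $1+\mathrm{sign}(c_S)\rho^{|S|}\prod_{t\in S}\zeta_t$. The output thus has law $Q_v$ if the equations have secret $v$, and law $P_0$ if their signs are uniform. With probability $1-o(1)$, the $N^{C+2}$ input equations suffice for $O(d^C)$ independent points.

**The test.** Suppose a learner has error at most $\theta\sqrt k/20$, and let $\widehat P$ be its output. In each case, the following holds with probability at least $2/3-o(1)$. For uniform signs, $\mathrm{TV}(\widehat P,P_0)\le\theta\sqrt k/20$. For equations with a secret, $\mathrm{TV}(\widehat P,P_0)\ge3\theta\sqrt k/20$.

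This distance equals $\mathbb E_{P_0}(1-\widehat P/P_0)_+$, and can be estimated to any constant accuracy by sampling. We obtain a polynomial-time test with advantage $1/3-o(1)$, contradicting Assumption 3. Finally, $\theta\sqrt k/20\ge c'\varepsilon\sqrt{\log(1/\varepsilon)}$ for a constant $c'$ depending only on $C$ and $\rho$. ∎
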